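# A Sharp Threshold for Approximate Strategy-Proofness in Online Fair Division with Bounded Positive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online division of $m$ indivisible items among a fixed number of agents whose additive utilities lie in $[a,1]$, for a fixed $a>0$. Aleksandrov and Walsh showed that a strategy-proof online mechanism cannot let an agent's chances depend on the size of her bids. We ask how large a worst-case gain $\Delta$ from misreporting must be tolerated before bids become useful. The answer is $m/\log^2 m$. If $\Delta=o(m/\log^2m)$, then no sequence of bids earns more than $o(m)$ over a constant bid. For independent agents with i.i.d. atomless utilities, the mechanism is then asymptotically no better than a fixed lottery. This also holds for $a=0$. If $\Delta=\omega(m/\log^2m)$ and items may be discarded, then every strategy-proof *offline* mechanism for a fixed number of items can be matched online, in utility per item, on i.i.d. items with a density.

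## 1 Introduction

A food bank has to place each donation on the day it arrives. A computing cluster has to hand out a free machine before it sees the next job. In both cases we would like an item to go to an agent who needs it more than usual, and we can only find such an agent by asking. Offline, honest answers can be obtained without money, because an agent who insists on one item can be made to give way on another. Online, this fails. Aleksandrov and Walsh [2] proved that the strategy-proof non-wasteful online mechanisms are exactly the *memoryless step* mechanisms. With positive bids, this means that an agent's bids have no effect on her own chances.

Impossibilities for indivisible items often disappear when a small additive error is allowed. For example, no online mechanism is envy-free ex post, but envy $\tilde O(\sqrt m)$ over $m$ items is achievable [3]. We therefore call a mechanism *$\Delta$-strategy-proof* if no misreport gains more than $\Delta$ on any instance. It is natural to hope that $\Delta=\tilde O(\sqrt m)$ is enough to make use of the bids. We show that even $\Delta=m^{0.99}$ is not enough, and we locate the point at which the situation changes. The number of agents is fixed and utilities lie in $[a,1]$.

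- **Below $m/\log^2m$, bids are useless.** Let $a\ge0$. If some sequence of bids earns an agent $\gamma m$ more than the constant bid 1, then $\Delta=\Omega\big(\gamma m/(\log^2m\,\log^6(10/\gamma))\big)$ (Theorem 1). So, with $\Delta=o(m/\log^2m)$, independent agents with i.i.d. atomless utilities gain only $o(m)$ over a fixed lottery (Theorem 4). This holds even if the mechanism knows $m$ and the distribution, and may discard items.
- **At $m/\log^2m$, everybody can gain.** Let $a>0$. A non-wasteful mechanism with $\Delta=O(m/\log^2m)$ gives every agent $\Omega(m)$ more than the uniform lottery on i.i.d. items with a density (Corollary 1).
- **Above $m/\log^2m$, offline mechanisms can be run online.** Let $a>0$ and allow discarding. On i.i.d. items with a density, we match the utility per item of any strategy-proof offline mechanism for a fixed number of items. We also give a mechanism that has envy $o(m)$ on every instance and, on i.i.d. items, gives every agent a $1/e-o(1)$ fraction of her utility under maximum Nash welfare (Theorem 5).

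Our mechanisms know neither $m$ nor the distribution. Their bounds on manipulation and envy hold for all sequences of items.

## 2 Related Work

We use the model and the incentive notion of [1,2], in which a manipulator may know the whole instance. Theorem 1 is a stability version of the characterization in [2]. Walsh [16] raises the general question of how to adapt offline mechanisms to online problems. Zeng and Psomas [18] show that, for utilities in $[0,1]$, sublinear envy rules out non-trivial Pareto efficiency in the worst case, but not on i.i.d. items. This is why we measure efficiency on i.i.d. items.

Positive results for repeated allocation without money usually concern Bayesian incentives [8,10,17]. For example, Yin, Agrawal and Zeevi [17] bound the gain from misreporting by $\tilde O(\sqrt m)$ when all utilities are independent draws from one unknown distribution. Theorem 4 shows that no bound $m^{1-c}$ with $c>0$ is compatible with a linear gain in efficiency if it has to hold on every instance. Offline, the Partial Allocation mechanism of Cole, Gkatzelis and Goel [5] is strategy-proof and approximately efficient, and Halpern, Psomas and Zhang [9] study strategy-proof mechanisms on i.i.d. items. We know of no earlier reduction that moves such mechanisms online with a sublinear worst-case gain from misreporting.

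Several of our tools come from elsewhere. Viewing a truthful allocation as a subgradient is standard [15]. The tree in our lower bound is inspired by the logarithmic norm of triangular truncation [12]. Running an offline algorithm on the current item together with past items is a technique from random-order matching [11]. Choosing a random time scale is the idea behind selective prediction [6,14]. Our Log Score mechanism is an instance of the link between fair division and wagering with scoring rules [7]. Finally, we use the multiplier theorem of Coifman and Meyer [4].

## 3 Online Fair Division with Bounded Utilities

There are $n\ge2$ agents and items $o_1,\dots,o_m$. Agent $i$ has utility $u_{it}\in[a,1]$ for $o_t$ and bids $v_{it}\in[a,1]$, where $0\le a<1$. A mechanism gives $o_t$ to $i$ with probability $x_{it}(v)$. These are Borel functions with $\sum_i x_{it}\le1$. For $a>0$, the mechanism is *non-wasteful* if equality always holds. It is *online* if $x_{it}$ depends only on the bids for $o_1,\dots,o_t$. The expected utility of $i$ is $u_i\cdot x_i(v)$.

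**Definition 1 ($\Delta$-SP).** A mechanism is *$\Delta$-strategy-proof* if, for all $m$, $i$, $u_i$ and $v$,
$$u_i\cdot x_i(v_i,v_{-i})\le u_i\cdot x_i(u_i,v_{-i})+\Delta(m).$$
An *offline SP mechanism* allocates a fixed number $q\ge2$ of items after seeing all bids, and satisfies this inequality with $\Delta=0$ for all positive utilities and bids.

**Definition 2 (EF).** The *ex ante envy* on an instance $u$ is $\max_{i,k}u_i\cdot(x_k(u)-x_i(u))$. A mechanism is *envy-free ex ante* if this is always 0.

For efficiency, we draw the vectors $(u_{1t},\dots,u_{nt})$ independently from a distribution $D$ on $[a,1]^n$ and let agents bid sincerely. We write $\mu_i$ for the mean utility of $i$ for an item, and $\bar u_i$ for her expected total utility. For an offline mechanism $M$ with $q$ items, we put $W_i(M,D)=\bar u_i/q$.

**Definition 3 (Nash benchmark).** Consider all randomized rules that allocate a single item drawn from $D$ according to its utilities. We write $W^*(D)$ for the vector of expected utilities that has the largest product among these rules. It is Pareto efficient ex ante.

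Asymptotic statements are for $m\to\infty$. Unless called absolute, constants may depend on $n$, $a$ and the offline mechanism in use. Statements about efficiency may also depend on $D$.

## 4 Four Cardinal Mechanisms

In this section $a>0$ and $\Lambda=\ln(1/a)$. Fix a $C^\infty$ probability density $\varphi$ that is positive on $(1,2)$ and zero elsewhere. Variables named $\zeta$ are independent draws from $\varphi$.

- **Like** [1]. With positive bids, it gives each item to a uniformly random agent.

- **Log Score** (offline, $q$ items). Let $\tilde v_{ij}=v_{ij}/\|v_i\|_1$. Agent $i$ gets item $j$ with probability
$$S_{ij}(v)=\frac1n+\frac1{2n\Lambda}\Big(\ln\tilde v_{ij}-\frac1n\sum_k\ln\tilde v_{kj}\Big).$$

- **The smoothing $M^\varepsilon$** of an offline SP mechanism $M$, for $0<\varepsilon<1$. With probability $\varepsilon$, run Log Score. Otherwise, put $\eta_{ij}=e^{-\varepsilon(\zeta_{ij}-1)}$ and run $M$ on the bids $\eta_{ij}v_{ij}$, with the items in random order. If $i$ wins item $j$, she keeps it with probability $\eta_{ij}$, and otherwise it is discarded.

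- **Replay$(A)$** (online), for an offline mechanism $A$ with $q$ items. Phase $h$ consists of rounds $2^h,\dots,2^{h+1}-1$. Phases $h<16$ use Like. In a later phase, put $K=\lfloor h/2\rfloor$ and let the $t$-th item of the phase occupy the time interval $(t-1,t]$. Times $s\le0$ hold dummy items, for which all bids are 1. To allocate the $t$-th item:
  1. Draw $s$ uniformly from $(t-1,t]$. Draw $\ell\in\{0,\dots,K-1\}$ with probability $w_\ell$ proportional to $(K-\ell)^2$.
  2. Run $A$ on the bids for the items at times $s,\ s-2^\ell\zeta_2,\ \dots,\ s-2^\ell\zeta_q$.
  3. Allocate the current item as $A$ allocates the first of these items, and ignore the rest of its output.

Replay is online because $2^\ell\zeta_j\ge1$. It is non-wasteful whenever $A$ is. With a single time scale, an agent could try to bid low in a stretch that matters little to her, so that her next bids look large. The random scale limits this. We analyse Replay for the following class.

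**Definition 4 (regular).** An offline mechanism $A$ for bids in $[a,1]$ is *regular* if its probabilities extend to $C^\infty$ functions of all positive bids such that:

- (R1) permuting the items permutes the probabilities accordingly;
- (R2) $A_i$ does not change when $v_i$ is multiplied by a positive constant;
- (R3) for some $\kappa>0$, and all utilities and bids in $[a,1]$, reporting $v_i$ instead of $u_i$ costs agent $i$ at least $\kappa(r_1-r_2)^2$, where $r_j=\ln(v_{ij}/u_{ij})$.

**Lemma 1.** *Let $a>0$ and let $M$ be an offline SP mechanism.*

1. *Log Score is regular, non-wasteful and envy-free ex ante. If $D$ has a density, then $W_i(S,D)>\mu_i/n$ for all $i$.*
2. *$M^\varepsilon$ is regular. If $M$ is envy-free ex ante, then $M^\varepsilon$ has ex ante envy at most $\varepsilon q$. If $D$ has a density, then $W_i(M^\varepsilon,D)\to W_i(M,D)$ as $\varepsilon\to0$.*

*Proof.* We start with Log Score. As $\tilde v_{ij}\in[a/q,1/(aq)]$, the numbers $S_{ij}$ are non-negative. They sum to 1 over the agents. Smoothness, (R1) and (R2) are clear. Put $\rho_j=\ln(\tilde v_{ij}/\tilde u_{ij})$, so that $\sum_j\tilde u_{ij}e^{\rho_j}=1$. The cost of misreporting is $\frac{n-1}{2n^2\Lambda}\|u_i\|_1$ times
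$$-\sum_j\tilde u_{ij}\rho_j=\sum_j\tilde u_{ij}(e^{\rho_j}-1-\rho_j).$$
Since $|\rho_j|\le2\Lambda$, this is at least a constant times $\sum_j\rho_j^2\ge(r_1-r_2)^2/2$. This gives (R3).

Next, $u_i\cdot(S_i-S_k)$ is a positive multiple of the relative entropy of $\tilde u_i$ with respect to $\tilde u_k$. It is non-negative, and for $k\ne i$ it is almost surely positive if $D$ has a density. Averaging over $k$ gives $W_i(S,D)>\mu_i/n$.

For the second part, we may assume that $M$ already orders the items at random. Write $\eta v$ for the entrywise product and put $M'_i(v)=\mathbb E[\eta_iM_i(\eta v)]$. Then $M^\varepsilon=(1-\varepsilon)M'+\varepsilon S$. The mechanism $M'$ satisfies (R1). It is SP because $u_i\cdot M'_i(v)=\mathbb E[(\eta_iu_i)\cdot M_i(\eta v)]$.

In the coordinates $\ln v$, each $M'_{ij}$ is a convolution of $M_{ij}$ with a smooth kernel of width $\varepsilon$. Hence it is smooth. By Lebesgue's differentiation theorem it tends to $M_{ij}$ almost everywhere, which gives the convergence of $W_i$.

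To see (R2), fix $v_{-i}$ and let $U(u_i)=u_i\cdot M'_i(u_i)=\max_{v_i}u_i\cdot M'_i(v_i)$. This function is smooth and homogeneous of degree one. It lies above the linear function $w\mapsto w\cdot M'_i(u_i)$ and touches it at $u_i$. So $M'_i=\nabla U$, which is homogeneous of degree zero. The Log Score component supplies (R3).

Finally, suppose that $M$ is envy-free ex ante. As $1-\varepsilon\le\eta_{ij}\le1$,
$$u_i\cdot M'_k(u)\le\mathbb E[(\eta_iu_i)\cdot M_k(\eta u)]+\varepsilon q\le u_i\cdot M'_i(u)+\varepsilon q.\qquad\square$$

## 5 Strategy-Proofness

We begin with the lower bound, which allows $a=0$. Fix $m$, an agent, and the bids of all other agents. Write $x(v)\in[0,1]^m$ for her probabilities when she bids $v$. We define the *responsiveness* of the mechanism to her bids as
$$R=\sup_{u,v\in[a,1]^m}u\cdot\big(x(v)-x(\mathbf 1)\big)\in[0,m].$$
This is the most she can ever gain over bidding 1 for everything.

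**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0\le a<1$ and $m\ge2$. If an online mechanism for $m$ items is $\Delta$-SP and has responsiveness $R>0$, then*
$$\Delta\ \ge\ \frac{c\,R}{\ln^2m\;\ln^6(10m/R)}.$$

The idea is that $x$ is almost a gradient, so its derivative is almost symmetric. As the mechanism is online, the derivative is also triangular. The mechanism need not be differentiable, so we compare these two facts under Gaussian noise.

*Proof.* We may assume $0<\Delta\le R/100$. Put $y(v)=x(v)-x(\mathbf 1)$ and $V(u)=\sup_vu\cdot y(v)$. The function $V$ is non-negative, convex, homogeneous of degree one, and 1-Lipschitz for $\|\cdot\|_1$. By $\Delta$-SP, $V(v)\le v\cdot y(v)+\Delta$. Hence $V(a\mathbf 1)\le V(\mathbf 1)\le\Delta$, and
$$V(u)-V(v)\ge y(v)\cdot(u-v)-\Delta\qquad\text{for }u,v\in[a,1]^m.\tag{1}$$
By convexity, $V$ attains its maximum $R$ at a vertex of the cube. Let $X$ be the set of coordinates that equal 1 at this vertex.

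*Step 1: a change of coordinates.* Let $\psi(z)=a+(1-a)/(1+e^{-z})$, applied coordinatewise. Put
$$F(z)=V(\psi(z)),\qquad Y_t(z)=\psi'(z_t)\,y_t(\psi(z)).$$
Then $|Y_t|\le1$, and $Y_t$ depends only on $z_1,\dots,z_t$. We have $\psi\pm\psi'\in[a,1]$. So we can apply (1) with $v=\psi(z)$ and $u_t=v_t+\psi'(z_t)\operatorname{sign}y_t(v)$, which gives $\|Y(z)\|_1\le R+\Delta\le2R$. Since $|\psi''|\le\psi'$, Taylor's theorem and (1) give, for all $z,d\in\mathbb R^m$,
$$F(z+d)-F(z)\ge Y(z)\cdot d-\tfrac12\sum_t|Y_t(z)|\,d_t^2e^{|d_t|}-\Delta.\tag{2}$$

*Step 2: the noise.* Place the items, in order, at the leaves of a binary tree of depth $K=\lceil\log_2m\rceil$. For an internal node $I$, let $I^-$ and $I^+$ be the items under its left and right child. Give each such node two independent standard Gaussians $\xi_I,\xi'_I$. Put $L=\ln(10m/R)$ and $\sigma^2=c_0/(KL)$, for a small absolute constant $c_0$. Define
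$$\begin{aligned}G_t&=\sigma\sum_{I:\,t\in I^+}\xi_I,&H_t&=\sigma\sum_{I:\,t\in I^+}\xi'_I&&\text{for }t\in X,\\ G_t&=\sigma\sum_{I:\,t\in I^-}\xi'_I,&H_t&=-\sigma\sum_{I:\,t\in I^-}\xi_I&&\text{for }t\notin X.\end{aligned}$$
Rotating every pair $(\xi_I,\xi'_I)$ shows that $G\cos\theta+H\sin\theta$ has the same law as $G$, for every $\theta$.

Let $\Gamma_t=|G_t|+|H_t|$. We claim that every random point $Z$, even one that depends on the noise, satisfies
$$\mathbb E\sum_t|Y_t(Z)|\,\Gamma_te^{2\Gamma_t}\le R/10.\tag{3}$$
The terms with $\Gamma_t\le1/50$ contribute at most $R/20$, because $\|Y\|_1\le2R$. For the others, use $|Y_t|\le1$ and the fact that $G_t$ and $H_t$ have variance at most $c_0/L$. By Cauchy–Schwarz and the Gaussian tail bound, they contribute at most $C_1me^{-c_1L/c_0}$, with absolute constants $C_1,c_1>0$. For small $c_0$, this is at most $me^{-L}/2=R/20$.

*Step 3: a mixed difference is large.* Let $z_{\alpha\beta}$ equal $\alpha$ on $X$ and $\beta$ elsewhere. Put
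$$\Phi(\alpha,\beta)=\mathbb E\,F(z_{\alpha\beta}+G),\qquad\Psi(\alpha,\beta)=\mathbb E\sum_{t\in X}Y_t(z_{\alpha\beta}+G).$$
Apply (2) from $z_{\alpha\beta}$ to $z_{\alpha\beta}+G$ and back. With (3), this gives $|\Phi(\alpha,\beta)-F(z_{\alpha\beta})|\le R/10+\Delta$. For $\alpha,\beta\in\{-L,L\}$, the point $\psi(z_{\alpha\beta})$ is within $\ell_1$-distance $me^{-L}=R/10$ of the corresponding vertex. Therefore
$$\Phi(L,-L)+\Phi(-L,L)-\Phi(L,L)-\Phi(-L,-L)\ge R-2\Delta-4\Big(\frac R5+\Delta\Big)\ge\frac R{10}.\tag{4}$$

*Step 4: using the order of arrival.* We claim that
$$\sigma^2\,\partial_\beta\Psi(\alpha,\beta)=\mathbb E\big[Y(z_{\alpha\beta}+G)\cdot H\big].\tag{5}$$
Let $t\notin X$. If $t\in I^-$, then $\xi_I$ enters $G$ only in coordinates after $t$. Thus $Y_t$ is independent of $H_t$, and $\mathbb E[Y_tH_t]=0$.

Now let $t\in X$. The sets $I^-$ with $t\in I^+$ partition $\{1,\dots,t-1\}$. So adding $\delta$ to $\beta$ has the same effect on $Y_t$ as adding $\delta/\sigma$ to $\xi'_I$ at each of these nodes. Differentiating the shifted Gaussian density gives $\partial_\beta\mathbb E\,Y_t=\mathbb E[Y_tH_t]/\sigma^2$. This proves (5).

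*Step 5: the mixed difference is small.* Apply (2) at $z_{\alpha\beta}+G$ with $d=G(\cos\theta-1)+H\sin\theta$ and $|\theta|\le1$. The left side has mean zero, and $|d_t|\le|\theta|\Gamma_t$. By (3),
$$\sin\theta\;\mathbb E[Y\cdot H]\le\Delta+\theta^2R/20.$$
Take $\theta=\pm\theta_0$, where $\theta_0=\sqrt{\Delta/R}\le1/10$. We obtain $|\mathbb E[Y\cdot H]|\le2\sqrt{\Delta R}$. By (5),
$$|\Psi(\alpha,L)-\Psi(\alpha,-L)|\le4L\sqrt{\Delta R}/\sigma^2\qquad\text{for all }\alpha.$$
Divide $[-L,L]$ into equal steps of length $\tau\in[\theta_0/2,\theta_0]$. Using (2) with $d=\pm\tau\mathbf 1_X$, we get
$$\tau\Psi(\alpha,\beta)-3\Delta\le\Phi(\alpha+\tau,\beta)-\Phi(\alpha,\beta)\le\tau\Psi(\alpha+\tau,\beta)+3\Delta.$$
Sum the upper bound for $\beta=-L$ and the lower bound for $\beta=L$. As $|\Psi|\le2R$, the left side of (4) is at most
$$\frac{8L^2\sqrt{\Delta R}}{\sigma^2}+4\tau R+\frac{12L\Delta}{\tau}=O\big(KL^3\sqrt{\Delta R}\big).$$
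Comparing with (4) gives $R=O(K^2L^6\Delta)$, with an absolute constant. $\square$

In particular, $\Delta=0$ forces $R=0$. Strategy-proofness up to one item, that is $\Delta=1$, forces $R=O(\ln^8m)$. Any $\Delta=o(m/\ln^2m)$ forces $R=o(m)$.

We now turn to the upper bound. Let $a>0$ and consider a phase $h\ge16$ of Replay. Put $P=2^h$ and suppose that $T\le P$ items of the phase arrive. Let $b(s)$ be the vector of bids at time $s$, and let $u(s)$ be the utility of a fixed agent $i$. Outside $(0,T]$, all bids and utilities are 1. Let $b^\circ$ be $b$ with the bids of $i$ replaced by her utilities, and put $r(s)=\ln(b_i(s)/u(s))$.

For a smooth function $f$ of $q$ positive bid vectors, define
$$\begin{aligned}\mathrm{On}_\ell(b)&=\mathbb E\int_0^Tu(s)\,f\big(b(s),\,b(s-2^\ell\zeta_2),\dots,b(s-2^\ell\zeta_q)\big)\,ds,\\ \mathrm{Off}_\ell(b)&=\mathbb E\int_0^Tu(s)\,f\big(b(s),\,b(s+2^\ell\zeta_1-2^\ell\zeta_2),\dots,b(s+2^\ell\zeta_1-2^\ell\zeta_q)\big)\,ds.\end{aligned}$$
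For $f=A_{i1}$, the utility of $i$ in the phase is exactly $\sum_\ell w_\ell\mathrm{On}_\ell(b)$.

The second quantity describes offline runs of $A$. Substitute $s\mapsto s-2^\ell\zeta_1$, which moves the range of integration by $O(2^\ell)$. The $q$ sampled times become $s-2^\ell\zeta_1,\dots,s-2^\ell\zeta_q$, and these are exchangeable. By (R1), for $f=A_{k1}$,
$$\mathrm{Off}_\ell(b)=\frac1q\int_0^T\mathbb E\big[\text{utility of $i$ for the share of $k$ when $A$ is run on these items}\big]\,ds+O(2^\ell).\tag{6}$$

We measure the difference between the two quantities, and the size of the misreport at scale $2^\ell$, by
$$E_J(b)=\sum_{\ell=0}^J\big(\mathrm{On}_\ell(b)-\mathrm{Off}_\ell(b)\big),\qquad Q_\ell=\mathbb E\int_{\mathbb R}\big(r(s-2^\ell\zeta_1)-r(s-2^\ell\zeta_2)\big)^2ds.$$
The trivial bound on $E_J$ grows with $J$. To remove this growth, we use the following theorem ([4]; see also [13, Chapter 2]).

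**Theorem (Coifman and Meyer).** *Let $\nu$ be smooth on $\mathbb R^d\setminus\{0\}$, with $|\partial^\alpha\nu(\omega)|\le C_\alpha|\omega|^{-|\alpha|}$ for all multi-indices $\alpha$. For Schwartz functions $g_1,\dots,g_d$ on $\mathbb R$, put*
$$B(g_1,\dots,g_d)(s)=\int\nu(\omega)\prod_j\hat g_j(\omega_j)e^{\mathrm is\omega_j}\,d\omega.$$
*Then $\|B(g_1,\dots,g_d)\|_2\le C\|g_j\|_2\prod_{k\ne j}\|g_k\|_\infty$ for each $j$, where $C$ depends only on $d$ and the $C_\alpha$.*

**Lemma 2.** *There is a constant $C$, depending only on $f$, $a$ and $\varphi$, such that the following hold for all $J<K$.*

1. $|E_J(b)|\le CP$.
2. *If $f$ does not change when all bids of $i$ are multiplied by the same positive constant, then $|E_J(b)-E_J(b^\circ)|\le C\sqrt{PQ_{J+3}}$.*

*Proof.* Consider the operator
$$B_J(g_2,\dots,g_q)(s)=\sum_{\ell=0}^J\mathbb E\Big[\prod_{j=2}^qg_j(s-2^\ell\zeta_j)-\prod_{j=2}^qg_j(s+2^\ell\zeta_1-2^\ell\zeta_j)\Big].$$
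Up to normalization, its symbol is $\nu(\omega)=\sum_{\ell\le J}\rho(2^\ell\omega)$, where $\hat\varphi(\omega)=\mathbb E\,e^{-\mathrm i\omega\zeta}$ and
$$\rho(\omega)=\big(1-\hat\varphi(-\omega_2-\dots-\omega_q)\big)\prod_{j=2}^q\hat\varphi(\omega_j).$$
This is a Schwartz function with $\rho(0)=0$. Thus $|\omega|^{|\alpha|}|\partial^\alpha\rho(\omega)|=O(\min\{|\omega|,|\omega|^{-1}\})$ for each $\alpha$. Summing over $\ell$ shows that $\nu$ meets the hypothesis of Coifman and Meyer, with constants that do not depend on $J$. Their bound extends to compactly supported step functions by mollification and Fatou's lemma.

Next, write $f$ as a function of the logarithms of the bids. Multiply it by a smooth cutoff that equals 1 on $[-2\Lambda,\Lambda]^{nq}$, and expand it in a Fourier series on a larger cube. On $[-2\Lambda,\Lambda]^{nq}$, this gives
$$f(e^{z_1},\dots,e^{z_q})=\sum_kc_k\prod_{j=1}^qe^{\mathrm ik_j\cdot z_j},\qquad\sum_k|c_k|(1+|k|)<\infty.$$

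Cut $(0,P]$ into intervals $I$ of length $2^J$. Let $I^*$ be the interval with the same centre and five times the length. For $s\in I$, all sampled times lie in $I^*$. So $I$ contributes to $E_J(b)$ the amount
$$\sum_kc_k\int_{I\cap(0,T]}u\,g_1\,B_J(g_2,\dots,g_q)\,ds,\qquad g_j=\mathbf 1_{I^*}\,e^{\mathrm ik_j\cdot\ln b}.\tag{7}$$
By Cauchy–Schwarz and the bound on $B_J$, each integral is $O(|I^*|)$. Summing over $k$ and $I$ proves the first part.

For the second part, let $r_I\in[-\Lambda,\Lambda]$ be the mean of $r$ on $I^*$. Multiply the bids of $i$ by $e^{-r_I}$ throughout $I^*$, dummy items included. This does not change the contribution of $I$, and all logarithms stay in $[-2\Lambda,\Lambda]$. Now each $g_j$ differs from its counterpart for $b^\circ$ by at most $|k|\,|r-r_I|$ pointwise.

Replace the $q$ functions in (7) by their counterparts one at a time, always measuring the difference in $L^2$. The contribution of $I$ changes by
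$$O\big(|I^*|^{1/2}\,\|r-r_I\|_{L^2(I^*)}\big).$$
By Cauchy–Schwarz, it remains to show that $\sum_I\|r-r_I\|^2_{L^2(I^*)}=O(Q_{J+3})$. Each point lies in at most five intervals $I^*$, so this sum is
$$\sum_I\frac1{2|I^*|}\iint_{I^*\times I^*}(r(s)-r(s'))^2\le2^{-J-1}\iint_{|s-s'|\le5\cdot2^J}(r(s)-r(s'))^2.$$
On the other hand, $Q_\ell=2^{-\ell}\iint(r(s)-r(s'))^2\,\chi(2^{-\ell}(s-s'))$, where $\chi$ is the density of $\zeta_1-\zeta_2$. This density is bounded away from zero on $[-5/8,5/8]$. Taking $\ell=J+3$ completes the proof. $\square$

**Theorem 2.** *Let $a>0$ and let $A$ be regular. In any initial part of phase $h\ge16$ of Replay$(A)$, misreporting gains $O(2^h/h^2)$. Hence Replay$(A)$ is $O(m/\ln^2m)$-SP.*

*Proof.* Take $f=A_{i1}$. By (6) and (R3),
$$\mathrm{Off}_\ell(b)-\mathrm{Off}_\ell(b^\circ)\le-\frac\kappa qQ_\ell+O(2^\ell).$$
Here we also used that the integrand of $Q_\ell$ is bounded and vanishes outside $(0,T+2^{\ell+1}]$. Put $w_K=0$ and $\lambda_J=w_J-w_{J+1}$. Summation by parts gives
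$$\sum_{\ell<K}w_\ell\,\mathrm{On}_\ell=\sum_{\ell<K}w_\ell\,\mathrm{Off}_\ell+\sum_{J<K}\lambda_JE_J.\tag{8}$$
The gain from misreporting is therefore at most
$$\sum_{J<K}\lambda_J|E_J(b)-E_J(b^\circ)|-\frac\kappa q\sum_{\ell<K}w_\ell Q_\ell+O(\sqrt P).$$
The weights satisfy $0\le\lambda_J\le6(K-J)/K^3$. For $J\le K-4$, they also satisfy $w_{J+3}\ge(K-J)^2/(16K^3)$. For each such $J$, we apply (R2) and the second part of Lemma 2, and pair the result with the loss at scale $J+3$:
$$C\lambda_J\sqrt{PQ_{J+3}}-\frac\kappa qw_{J+3}Q_{J+3}\le\frac{C^2q\,\lambda_J^2P}{4\kappa\,w_{J+3}}=O(P/K^3).$$
The remaining three values of $J$ contribute $O(P/K^3)$, by the first part of Lemma 2. The total is $O(P/K^2)$.

Bids in one phase do not affect any other phase, so the gains add up. Finally,
$$\sum_{16\le h\le\log_2m}\frac{2^h}{h^2}\le\frac{3m}{\ln^2m}.\tag{9}$$
This proves the theorem. $\square$

## 6 Envy-Freeness

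The same comparison transfers fairness. We now suppose that agents bid sincerely.

**Theorem 3.** *Let $a>0$ and let $A$ be regular, with ex ante envy at most $\varepsilon q$. The first $T$ items of phase $h\ge16$ of Replay$(A)$ create ex ante envy at most $\varepsilon T+O(2^h/h)$. Hence the ex ante envy on every instance is at most $\varepsilon m+O(m/\ln m)$.*

*Proof.* Take $f=A_{k1}-A_{i1}$. The envy of $i$ for $k$ in the phase is $\sum_\ell w_\ell\mathrm{On}_\ell$. By (6), $\mathrm{Off}_\ell\le\varepsilon T+O(2^\ell)$. By Lemma 2, the last sum in (8) is at most $CP\sum_J\lambda_J=CPw_0\le3CP/K$. Summing over the phases gives the second claim. $\square$

Given the bids, Replay allocates different items independently. By Hoeffding's inequality, the envy ex post exceeds this bound by $O(\sqrt{m\ln m})$ at most, with probability at least $1-1/m$.

## 7 Pareto Efficiency

We finally draw the consequences for i.i.d. items. A *fixed lottery* gives every item to agent $i$ with the same probability $p_i$, whatever the bids. It yields $\bar u_i=p_i\mu_im$. So fixed lotteries achieve exactly the utilities with $\sum_i\bar u_i/\mu_i\le m$. Below the threshold, no mechanism does noticeably better.

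**Theorem 4.** *Let $0\le a<1$. Suppose that the agents' utilities are independent under $D$ and have no atom at $a$. If $\Delta=o(m/\ln^2m)$, then every $\Delta$-SP online mechanism satisfies*
$$\sum_i\bar u_i/\mu_i\le m+o(m).$$
*This holds even if the mechanism knows $m$ and $D$ and may discard items.*

*Proof.* Let $R$ be the supremum of the responsiveness over all agents and all bids of the others. By Theorem 1, $R=o(m)$. The vector $p^i=x_i(\mathbf 1,u_{-i})$ is independent of $u_i$. Hence $\bar u_i\le\mu_i\,\mathbb E\|p^i\|_1+R$.

Put $y=x_i(u)-p^i$. Let $u'$ equal $a$ where $y_t<0$, and equal $u_i$ elsewhere. Then $u'\cdot y\le R$ and $u_i\cdot y\ge-\Delta$. Subtracting gives
$$\sum_{t:\,y_t<0}(u_{it}-a)|y_t|\le R+\Delta.$$
For any $\delta>0$, it follows that $\|p^i\|_1\le\|x_i(u)\|_1+(R+\Delta)/\delta+\#\{t:u_{it}<a+\delta\}$. As $\sum_i\|x_i(u)\|_1\le m$, we obtain
$$\sum_i\frac{\bar u_i}{\mu_i}\le m+\sum_i\Big(\frac R{\mu_i}+\frac{R+\Delta}\delta+m\Pr[u_{i1}<a+\delta]\Big).\tag{10}$$
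Divide by $m$, let $m\to\infty$, and then let $\delta\to0$. $\square$

In contrast, Replay keeps the efficiency of its offline mechanism.

**Proposition 1.** *Let $a>0$, let $A$ be regular, and let $D$ be arbitrary. The first $T$ items of phase $h\ge16$ of Replay$(A)$ give agent $i$ expected utility $T\,W_i(A,D)+O(2^h/h)$, uniformly in $D$.*

*Proof.* After the first $2^K+1$ rounds of the phase, no dummy item is sampled. The probability that two samples in a round fall on the same item is $O(\sum_\ell w_\ell2^{-\ell})=O(1/K)$. Otherwise $A$ sees $q$ independent draws from $D$. By (R1), the current item then gives agent $i$ expected utility $W_i(A,D)$. $\square$

**Corollary 1.** *Let $a>0$. Replay(Log Score) is non-wasteful and $O(m/\ln^2m)$-SP, and has ex ante envy $O(m/\ln m)$ on every instance. If $D$ has a density, it gives every agent $\Omega(m)$ more than Like.*

*Proof.* Combine Lemma 1, Theorems 2 and 3, and Proposition 1. $\square$

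By (10) with uniform $D$, this mechanism has responsiveness $\Omega(m)$. Run it with probability $\gamma$, and run Like otherwise. This multiplies the gain from misreporting, the responsiveness and the advantage over Like by $\gamma$. So, for $a>0$, Theorem 1 is tight up to a constant and the factor $\ln^6(10m/R)$. Also, the conclusion of Theorem 4 fails for $\Delta=c\,m/\ln^2m$, however small the constant $c>0$ is.

Just above the threshold, every offline SP mechanism becomes available.

**Theorem 5.** *Let $a>0$, let $\Delta\ge0$ satisfy $\Delta(m)=\omega(m/\ln^2m)$, and allow items to be discarded.*

1. *For every offline SP mechanism $M$, there is a $\Delta$-SP online mechanism such that $\bar u_i/m\to W_i(M,D)$ for every agent $i$ and every $D$ with a density. If $M$ is envy-free ex ante, its worst-case ex ante envy is $o(m)$.*
2. *There is a $\Delta$-SP online mechanism with worst-case ex ante envy $o(m)$ such that $\liminf\bar u_i/m\ge W^*_i(D)/e$ for every agent $i$ and every $D$.*

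*Neither mechanism knows $m$ or $D$.*

*Proof.* We first combine any sequence $A_2,A_3,\dots$ of regular mechanisms into one online mechanism. Let $C_k$ bound the constants for $A_k$ in the statements about a single phase in Theorems 2 and 3 and Proposition 1. Put
$$g(h)=\inf_{m\ge2^h}\frac{\Delta(m)\ln^2m}m.$$
This function is non-decreasing and tends to infinity. In phase $h\ge16$, use Replay$(A_k)$ for the largest $k\le h$ with $C_k\le\min\{\sqrt h,\,g(h)/3\}$. Use Like if there is no such $k$. The chosen index tends to infinity with $h$.

By (9), the mechanism is $\Delta$-SP. The error terms for envy and utility in phase $h$ are at most $2^h/\sqrt h$, and they sum to $o(m)$. So all limit points of $\bar u_i/m$ lie between the lower and upper limits of $W_i(A_k,D)$. If the envy per item of $A_k$ tends to zero, the total envy is $o(m)$.

For the first part, take $A_k=M^{1/k}$ and apply Lemma 1.

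For the second part, let $M_k$ be the Partial Allocation mechanism for $k$ items, with fractions read as probabilities. Cole, Gkatzelis and Goel [5] prove that, for additive utilities, it is strategy-proof and envy-free. They also prove that it gives each agent at least $1/e$ of her utility in the fractional allocation that maximizes the product of the utilities. Take $A_k=M_k^{1/k}$. Its envy per item is at most $1/k$. Moreover,
$$W_i(A_k,D)\ge\frac{1-1/k}{e}\,\mathbb E\,Z^k_i,$$
where $Z^k$ maximizes the product over the feasible vectors of utility per item in the perturbed instance $\eta u$.

These feasible vectors form a compact convex set with support function
$$\beta\mapsto\frac1k\sum_{j=1}^k\max\{0,\max_i\beta_i\eta_{ij}u_{ij}\}.$$
By the law of large numbers, this converges almost surely to $\mathbb E\max\{0,\max_i\beta_iu_{i1}\}$. The convergence is uniform on the unit sphere, as the functions share a Lipschitz constant. So the sets converge in the Hausdorff metric to the feasible set of Definition 3. There the product has the unique maximizer $W^*(D)$. Hence $Z^k\to W^*(D)$ almost surely, and bounded convergence completes the proof. $\square$

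The next example shows how large the jump at the threshold can be.

**Example 1.** Let $n\ge4$ and $a=1/n$. Independently, each utility is uniform on $[1/2,1]$ with probability $1/n$, and uniform on $[1/n,2/n]$ otherwise. Then $\mu_i\le3/n$. By symmetry, the Nash benchmark gives each item to an agent who values it most, so $\sum_iW^*_i\ge(1-1/e)/2$. Below the threshold, Theorem 4 shows that for large $m$ some agent gets less than a $10/n$ fraction of her benchmark. Above it, every agent can get a $1/e-o(1)$ fraction. $\square$

## 8 Conclusions

Table 1 collects the results. The obstacle found by Aleksandrov and Walsh survives every allowance $o(m/\log^2m)$ for manipulation. For utilities bounded away from zero, it ends at that order.

**Table 1.** What a $\Delta$-SP online mechanism can achieve on i.i.d. items.

| $\Delta$ | Outcome | Assumptions |
|---|---|---|
| $o(m/\log^2m)$ | at most a fixed lottery, up to $o(m)$ | $a\ge0$, independent agents, no atom at $a$ |
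| $\Theta(m/\log^2m)$ | $\Omega(m)$ more than Like for every agent, without waste | $a>0$, density |
| $\omega(m/\log^2m)$ | the utility per item of any offline SP mechanism | $a>0$, density, discarding |
| $\omega(m/\log^2m)$ | $1/e-o(1)$ of the Nash benchmark, with worst-case envy $o(m)$ | $a>0$, discarding |

Two questions remain open. Our lower bound covers utilities in $[0,1]$, but the constants in our upper bound grow as $a\to0$, and we do not know the exact threshold for $a=0$. Also, smoothing discards a vanishing fraction of the items. We do not know whether this can always be avoided when the offline mechanism is non-wasteful.

## References

1. M. Aleksandrov, H. Aziz, S. Gaspers, T. Walsh. Online fair division: analysing a food bank problem. IJCAI 2015.
2. M. Aleksandrov, T. Walsh. Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities. arXiv:2006.15900.
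3. G. Benadè, A. Kazachkov, A. Procaccia, C.-A. Psomas. How to make envy vanish over time. EC 2018.
4. R. Coifman, Y. Meyer. Au delà des opérateurs pseudo-différentiels. Astérisque 57, 1978.
5. R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division: allocating divisible items without payments. EC 2013. Full version: arXiv:1212.1522.
6. A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Transactions on Computation Theory, 2013.
7. R. Freeman, J. Witkowski, J. Wortman Vaughan, D. Pennock. An equivalence between fair division and wagering mechanisms. Management Science, 2024.
8. A. Gorokh, S. Banerjee, K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. Mathematics of Operations Research, 2021.
9. D. Halpern, A. Psomas, S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.
10. M. Jackson, H. Sonnenschein. Overcoming incentive constraints by linking decisions. Econometrica, 2007.
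11. T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA 2013.
12. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Mathematica, 1970.
13. C. Muscalu, W. Schlag. Classical and Multilinear Harmonic Analysis, Volume II. Cambridge University Press, 2013.
14. M. Qiao, G. Valiant. A theory of selective prediction. COLT 2019.
15. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics, 1987.
16. T. Walsh. Fair division: the computer scientist's perspective. arXiv:2005.04855.
17. S. Yin, S. Agrawal, A. Zeevi. Online allocation and learning in the presence of strategic agents. arXiv:2209.12112.
18. D. Zeng, A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. EC 2020.
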